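# How far "Reduce and Conquer" can go: optimal sublinear sample complexity for ICA in the subspace model

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) is usually run after projecting the inputs onto a few principal components. In the recently introduced "subspace model", a non-Gaussian spike lies in the span of $r$ covariance spikes, and this pipeline is known to succeed with $n\gg D$ samples in dimension $D$. We determine how far that guarantee can be improved when the strengths of the covariance spikes may depend on $D$. For a Rademacher source and fixed $r$, PCA followed by FastICA recovers the spike from $n\gg D^{4/5}$ samples at strength $D^{1/5}$. At strength $D^{1/6}$, it finds an asymptotically most non-Gaussian projection from $n\gg D^{2/3}$ samples. In the worst case over the spike directions, no estimator, rank $r\ge2$ or choice of strengths lowers either exponent. For fixed rank and equal strengths, we then compute the asymptotic minimax performance exactly throughout the regime $1\ll n\ll D$. It is attained by an ICA step on the $r$ leading sample components, so the reduction loses nothing even against unbounded computation. Finally, over all sources of finite variance, the infima of the two exponents are $1/2$ and $1/3$.

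## 1. Introduction

Independent component analysis (ICA) looks for projections of the data that are far from Gaussian [12]. On images it finds filters like those in the first layer of a convolutional network, which has made it a test case for theories of feature learning [16]. On white inputs in $D$ dimensions it is expensive: the computational threshold is $n\asymp D^2$ samples [2], and FastICA, the standard algorithm, can need many more [16].

Additional structure, such as data from several environments [6], can remove this cost. The paper *Reduce and Conquer* [1] uses the covariance. In its subspace model, the non-Gaussian direction lies in the span of finitely many leading principal components. Principal component analysis (PCA) followed by ICA then succeeds as soon as $n/D\to\infty$.

That analysis keeps the leading eigenvalues fixed. In images, whose power spectrum decays as a power law [10], they grow with the size of the patch. Larger eigenvalues make the principal subspace easier to find, but in the subspace model they also bury the source under Gaussian variance. Can this trade-off take the sample complexity below linear, and how far? With so few samples, is it still right to discard all but the leading components?

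Parts of the answer are classical. For an eigenvalue $\lambda$, sample eigenvectors become informative at $n\approx D/\lambda^2$ [4, 5, 15] and consistent for $n\gg D/\lambda$, which is minimax optimal for Gaussian data [7]. Latent scores and cluster labels can be estimated before the directions that carry them [14, 18]. The rate at which Gaussian smoothing erases non-Gaussianity is set by the first unmatched moment [8]. Closest to our question, Grozavescu and Girolami [11] study projection pursuit in a subspace for two-component mixtures. They separate the cost of finding the subspace from the cost of searching it, but their sufficient condition and their information-theoretic bound do not match. We know of no lower bound or sublinear guarantee for the model of [1].

**Main contributions** For the subspace model, we ...

- ...prove that, for a Rademacher source, any rank $r\ge 2$ and any spike strengths, the worst-case sample complexity is $\Omega(D^{4/5})$ for recovering the spike and $\Omega(D^{2/3})$ for finding a most non-Gaussian projection (Section 3);
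- ...compute the exact asymptotic minimax performance for fixed rank, equal strengths and $1\ll n\ll D$, which shows that PCA + ICA is optimal there and attains both exponents (Section 4);
- ...extend the exponents to other sources, and show that heavy tails bring them arbitrarily close to the barriers $1/2$ and $1/3$ that hold for every source of finite variance (Section 5).

## 2. Background: the subspace model and the PCA + ICA pipeline

The subspace model [1] draws $n$ independent inputs

$$
x^\mu=\sum_{\rho=1}^r\sqrt{\beta_\rho}\,g^\mu_\rho u_\rho+h^\mu v+z^\mu,\qquad v=U\alpha,\qquad z^\mu\sim\mathcal N(0,I-vv^\top). \tag{1}
$$

Here $U=(u_1,\dots,u_r)\in\mathbb R^{D\times r}$ has orthonormal columns, $\alpha\in\mathbb S^{r-1}$, and the $g^\mu_\rho$ are standard Gaussian. The source $h$ has a fixed law with mean 0 and variance 1. All latent variables are independent. The covariance $\Sigma=I+\sum_\rho\beta_\rho u_\rho u_\rho^\top$ does not depend on $\alpha$. After whitening, the source has signal-to-noise ratio $\gamma=v^\top\Sigma^{-1}v$.

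**Two measures of success** We score a vector $w\ne0$ by

$$
\mathsf S_1(w)=\frac{(w\cdot v)^2}{\|w\|^2},\qquad \mathsf S_2(w)=\frac{(w\cdot v)^2}{\gamma\,w^\top\Sigma w}.
$$

Both lie in $[0,1]$. The first measures recovery of the spike. The second is the squared overlap in the whitened space, and it measures non-Gaussianity on fresh data. Indeed, the source accounts for a fraction $\gamma\mathsf S_2$ of the variance of $w\cdot x$, and the rest is Gaussian. The excess kurtosis of $w\cdot x$, for instance, is $\mathsf S_2^2$ times its extremal value.

The minimax values are

$$
V_j=\sup_{\hat w}\,\inf_{U,\alpha}\,\mathbb E\,\mathsf S_j(\hat w),\qquad j=1,2.
$$

The estimator may be randomised and computationally unbounded, and it knows $r$, the $\beta_\rho$ and the law of $h$. We take $r\ge2$ and $\alpha$ unknown, since a spike known to be the top eigenvector needs no ICA.

**The pipeline** Let $X\in\mathbb R^{n\times D}$ be the data matrix. Let $\mu_1\ge\mu_2\ge\dots$ and $\hat u_1,\hat u_2,\dots$ be the eigenvalues and unit eigenvectors of $X^\top X$, and put $\hat U=(\hat u_1,\dots,\hat u_r)$. The reduced, whitened inputs $\hat y^\mu\in\mathbb R^r$ are the rows of

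$$
\hat Y=\sqrt n\,X\hat U\,\mathrm{diag}(\mu_1,\dots,\mu_r)^{-1/2}.
$$

An ICA step computes a unit vector $\hat a$ from $\hat Y$, and the pipeline returns $\hat w=\hat U\hat a$. Both steps use the same samples. FastICA with the kurtosis contrast [12] starts uniformly on $\mathbb S^{r-1}$ and updates

$$
a_{t+1}\propto\frac1n\sum_\mu(a_t\cdot\hat y^\mu)^3\,\hat y^\mu-3a_t. \tag{2}
$$

## 3. For a Rademacher source, no choice of spikes beats $D^{4/5}$ and $D^{2/3}$

Let $\lambda$ be the second largest eigenvalue of $\Sigma$. Every estimator faces two obstructions. Even if it is given the eigenvectors of $\Sigma$, it needs $n\gtrsim\lambda^4$ samples to tell which of the first two carries the source. Even if it is given all latent variables, it needs $n\gtrsim D/\lambda^j$ samples to reach a constant score $\mathsf S_j$. Eliminating $\lambda$ gives the following bound, proved for general sources in Theorem 4.

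**Theorem 1** *(Informal) Let $h$ be Rademacher. For any rank $2\le r\le D$ and any spike strengths, $V_1\ge0.51$ requires $n\gtrsim D^{4/5}$, and $V_2\ge0.51$ requires $n\gtrsim D^{2/3}$.*

The second obstruction also shows that the linear rate of [1] has the optimal order when the strengths are bounded.

## 4. For equal spikes, PCA + ICA is asymptotically optimal at every sublinear sample size

The proof of Theorem 1 is elementary because it treats the two obstructions separately. Our main result describes how they interact. Fix $r$, let all strengths equal $\lambda-1$, and define

$$
\varphi=\frac{n\lambda}{n\lambda+D},\qquad q=\Big(1-\frac{D}{n\lambda^2}\Big)_+ . \tag{3}
$$

**Definition of the limit problem** Let $k\ge3$ be the order of the first non-Gaussian moment of $h$, so $k=4$ for a Rademacher source. Let $N$ be the centred Gaussian symmetric $k$-tensor on $\mathbb R^r$ with $\mathbb E\langle N,a^{\otimes k}\rangle\langle N,b^{\otimes k}\rangle=(a\cdot b)^k$. Suppose we observe $T=\sqrt s\,a^{\otimes k}+N$, with $a$ uniform on $\mathbb S^{r-1}$. The best mean squared overlap with $a$ is

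$$
\Psi(s)=\mathbb E\,\big\|\mathbb E[aa^\top\mid T]\big\|_{\rm op}
=\mathbb E\,\Big\|\int aa^\top e^{\sqrt s\langle N,a^{\otimes k}\rangle-s/2}\,da\Big\|_{\rm op}. \tag{4}
$$

This function is continuous on $[0,\infty]$, with $\Psi(0)=1/r$ and $\Psi(\infty)=1$. It is below 1 for finite $s$, because the posterior then has full support.

**Step 1: what the reduction keeps** Up to a rotation, the reduced inputs behave like $\sqrt q\,y^\mu+\sqrt{1-q}\,g^\mu$, where $y^\mu$ is what exact PCA would give and $g^\mu$ is fresh Gaussian noise (Lemma 5). This holds even when the sample eigenvectors are almost orthogonal to the true ones. The order-$k$ statistics of the reduced inputs then converge to the limit problem.

**Step 2: what the reduction discards** Taken together, the discarded components carry a fraction $1-q$ of the variance of the $y^\mu$. We show that no estimator can use it. An entropy argument rules out a better estimate of the subspace (Lemma 6). An argument with two posterior samples rules out a better estimate of the direction inside it. The two steps give Theorem 8, which reads as follows for a Rademacher source.

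**Theorem 2** *(Informal) Let $h$ be Rademacher, fix $r\ge2$, and let all strengths equal $\lambda-1$, where $\lambda$ may depend on $D$. If $1\ll n\ll D$, then*

$$
V_1=\varphi\,\Psi\Big(\frac{nq^4}{6\lambda^4}\Big)+o(1),\qquad V_2=q\,\Psi\Big(\frac{nq^4}{6\lambda^4}\Big)+o(1).
$$

*PCA followed by a suitable ICA step attains both values. When the argument of $\Psi$ diverges, one FastICA update suffices.*

In this regime, therefore,

$$
V_1\to1\iff n\gg \frac D\lambda+\lambda^4,\qquad\quad V_2\to1\iff n\gg\frac D{\lambda^2}+\lambda^4 .
$$

The choices $\lambda=D^{1/5}$ and $\lambda=D^{1/6}$ match Theorem 1.

The two goals can separate completely. Take $\lambda=D^{1/6}$ and $D^{2/3}\ll n\ll D^{5/6}$. Then PCA + FastICA returns a direction whose excess kurtosis on fresh data is a fraction $1-o(1)$ of the extremal value, while $V_1\to0$. Non-Gaussianity on held-out data, the criterion used in the ImageNet experiments of [1], thus does not certify that the spike has been recovered.

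## 5. Heavy tails lower the exponents, but never below $1/2$ and $1/3$

For a real number $k\ge1$, consider the following condition, where $H_i$ is the $i$-th monic Hermite polynomial:

$$
(\mathrm M_k)\qquad \mathbb E|h|^{2k}<\infty,\qquad \mathbb E H_i(h)=0\ \text{ for all integers }1\le i<k .
$$

Under $(\mathrm M_k)$, Theorem 4 gives the lower bound $n\gtrsim D^{k/(k+j)}$ for the score $\mathsf S_j$. Theorem 8 matches it when $k\ge3$ is an integer and $\mathbb EH_k(h)\ne0$. For heavy tails, a simpler ICA step matches the exponent: return the direction of the longest reduced input (Theorem 9). The table lists the optimal exponent of $D$ over all estimators, ranks $r\ge2$ and strengths.

| Source | Recovery, $\mathsf S_1$ | Non-Gaussianity, $\mathsf S_2$ |
|---|---|---|
| Rademacher | $4/5$ | $2/3$ |
| First non-Gaussian moment of order $k$, with $\mathbb Eh^{2k}<\infty$ | $k/(k+1)$ | $k/(k+2)$ |
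| Symmetric, with tail probability $\asymp t^{-p}$, $2<p\le8$ | $p/(p+2)$ | $p/(p+4)$ |
| Infimum over all sources of finite variance | $1/2$ | $1/3$ |

The last row follows from the third as $p\downarrow2$, together with the fact that every source satisfies $(\mathrm M_1)$.

## 6. Concluding perspectives

The linear sample complexity of [1] can be lowered by a power of $D$ within the same model and with the same pipeline, and the table gives the best possible powers. These exponents depend on the normalisation in (1), where the source has the scale of the noise. We do not claim that they describe natural images.

The lower bounds cover all ranks $r\ge2$ and all strengths, whereas the exact formula needs fixed rank and equal strengths. An exact formula for unequal strengths remains open. So does the case of growing rank, where the reduced problem should develop a computational gap of its own [2].

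## Appendix A. Theoretical analysis

### A.1. Notation

We write $a\ll b$ for $a=o(b)$, and use $o_P$ and $O_P$ for orders in probability. Limits of random quantities are in probability, except that $\Rightarrow$ denotes convergence in law. Constants $c,C$ may depend on $k$ and on the law of $h$. Integrals $da$ are against the uniform probability measure on $\mathbb S^{r-1}$. An *estimator* is a function of $X$ and of independent auxiliary randomness.

Hermite tensors are defined by $e^{t\cdot y-\|t\|^2/2}=\sum_i\langle\mathbf H_i(y),t^{\otimes i}\rangle/i!$. For integer $k$, put $\kappa=\mathbb EH_k(h)$. For a matrix $Y$ with rows $y^1,\dots,y^n$, define

$$
T(Y)=\frac{\operatorname{sgn}\kappa}{\sqrt{n\,k!}}\sum_\mu\mathbf H_k(y^\mu).
$$

For a single column this is a scalar, and $T(Ya)=\langle T(Y),a^{\otimes k}\rangle$ for every unit vector $a$.

### A.2. A strong covariance spike makes the source nearly Gaussian

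Let $\ell_\gamma$ be the density of $\sqrt\gamma h+\sqrt{1-\gamma}\,g$ with respect to $\mathcal N(0,1)$, where $g$ is an independent standard Gaussian. Norms in this subsection refer to $\mathcal N(0,1)$. Expansions like the following are known for light tails [8]. A truncation lets us work with $2k$ moments.

**Lemma 3** *Under $(\mathrm M_k)$, we have $\|\sqrt{\ell_\gamma}-1\|_2^2\le C\gamma^k$ for $0<\gamma<1$. If $k$ is an integer, then $\gamma^{-k/2}(\sqrt{\ell_\gamma}-1)\to\kappa H_k/(2\,k!)$ in $L^2$ as $\gamma\to0$.*

**Proof** By Mehler's formula, the conditional density given $h$ is $\sum_i\gamma^{i/2}H_i(h)H_i/i!$. The same formula, at $s=1/(2+2h^2)$, gives

$$
\sum_i s^iH_i(h)^2/i!=(1-s^2)^{-1/2}e^{sh^2/(1+s)}\le2 .
$$

Put $\Delta=\gamma/s=2\gamma(1+h^2)$. On the event $\{\Delta\le1\}$, it follows that

$$
\sum_{i\ge l}\gamma^iH_i(h)^2/i!\le2\Delta^l\qquad\text{for all real }l\ge0. \tag{A.1}
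$$

Split $\ell_\gamma=\ell'+\ell''$ into the contributions of $\{\Delta\le1\}$ and $\{\Delta>1\}$. Let $e_\gamma=\mathbb E[\Delta^k1_{\Delta>1}]$. This is at most $C\gamma^k$, and it is $o(\gamma^k)$ by dominated convergence. We have

$$
\|\sqrt{\ell_\gamma}-\sqrt{\ell'}\|_2^2\le\|\ell''\|_1=\mathbb P(\Delta>1)\le e_\gamma .
$$

Expand $\ell'-1=\sum_i b_iH_i/\sqrt{i!}$. Then $b_0=-\mathbb P(\Delta>1)$, and $b_i=\gamma^{i/2}\,\mathbb E[H_i(h)1_{\Delta\le1}]/\sqrt{i!}$ for $i\ge1$. For $i<k$, moment matching gives $|b_i|\le C\,\mathbb E[\Delta^{i/2}1_{\Delta>1}]\le Ce_\gamma$. Jensen's inequality and (A.1) give $\sum_{i\ge k}b_i^2\le2\,\mathbb E\Delta^k\le C\gamma^k$. The first claim follows, since $|\sqrt{\ell'}-1|\le|\ell'-1|$.

For integer $k$, we also have $\gamma^{-k/2}b_k\to\kappa/\sqrt{k!}$ and

$$
\sum_{i>k}b_i^2\le2\,\mathbb E[\Delta^{k+1}1_{\Delta\le1}]=o(\gamma^k).
$$

Hence $\gamma^{-k/2}(\ell'-1)\to\kappa H_k/k!$ in $L^2$. To conclude, multiply by $1/(1+\sqrt{\ell'})$, which is bounded and tends to $1/2$ in probability. ■

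### A.3. The lower bound for arbitrary spikes

**Theorem 4 (Lower bound)** *Assume $(\mathrm M_k)$ for a real $k\ge1$. Let $n\ge1$, $2\le r\le D$ and $\beta_1\ge\dots\ge\beta_r\ge0$, and put $\lambda=1+\beta_2$. For $j=1,2$,*

$$
V_j\le\frac12+C\sqrt{\frac n{\lambda^k}},\qquad\text{and}\qquad V_j\le\frac{4n\lambda^j}D\ \text{ if }D\ge\max(4n,12). \tag{A.2}
$$

*Consequently, $V_j\ge\frac12+\varepsilon$ implies $n\ge c_\varepsilon D^{k/(k+j)}$, where $c_\varepsilon>0$ depends only on $\varepsilon>0$, $k$ and the law of $h$.*

**Proof** **Finding the source inside the subspace.** Fix $U$ and compare the hypotheses $v=u_1$ and $v=u_2$. Under either one, the coordinates of $x$ in an eigenbasis of $\Sigma$ extending $U$ are independent. All but one are Gaussian, and the remaining one has signal-to-noise ratio $\gamma\le1/\lambda$.

By Lemma 3 and subadditivity of the squared Hellinger distance, both laws of $X$ are within total variation $C\sqrt{n/\lambda^k}$ of $\mathcal N(0,\Sigma)^{\otimes n}$. (This is trivial if $\lambda=1$.) The two candidate spikes are orthogonal both before and after whitening. So the scores of any $w$ under the two hypotheses sum to at most 1, which proves the first bound.

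**Finding the subspace.** Fix $u_1$ and identify $u_1^\perp$ with $\mathbb R^{D-1}$. Let $u_2,\dots,u_r$ be the first columns of a Haar orthogonal matrix $O$ on this space, and take $v=u_2=Oe_1$. The coordinates $x^\mu\cdot u_1$ are independent of everything else. The projection of $x^\mu$ on $u_1^\perp$ is $O\xi^\mu$, where $\xi^\mu$ is independent of $O$ and has independent coordinates. Its first coordinate has variance $\lambda$, and the others are Gaussian with variance at least 1.

Let $\Xi$ have rows $\xi^\mu$, and let $\Pi$ project onto their span. Given $X$ and $\Xi$, the map $O$ is known on this span and is Haar distributed on its complement. Any unit estimator therefore satisfies

$$
\mathbb E(\hat w\cdot v)^2\le\mathbb E\|\Pi e_1\|^2+\frac1{D-1-n}.
$$

Let $\xi_1$ be the first column of $\Xi$, and let $G$ consist of the other $D-2$ columns, standardised. Since $\Xi\Xi^\top\succeq GG^\top$,

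$$
\|\Pi e_1\|^2=\xi_1^\top(\Xi\Xi^\top)^{-1}\xi_1\le\xi_1^\top(GG^\top)^{-1}\xi_1 .
$$

The inverse Wishart matrix has mean $I/(D-n-3)$. Hence

$$
\mathbb E\,\mathsf S_1\le\frac{n\lambda+1}{D-n-3}\le\frac{4n\lambda}D .
$$

Finally, $\gamma=1/\lambda$ and $\Sigma\succeq I$ give $\mathsf S_2\le\lambda\mathsf S_1$. This proves the second bound.

If $V_j\ge\frac12+\varepsilon$, the first bound gives $\lambda\le C_\varepsilon n^{1/k}$. The second gives $n\lambda^j\ge D/8$, unless $D<\max(4n,12)$. The last claim follows in either case. ■

### A.4. The reduced inputs at sublinear sample complexity

From now on, $r\ge2$ is fixed, all strengths equal $\lambda-1$, $n\to\infty$ and $n/D\to0$. Then $\gamma=1/\lambda$ and

$$
X=\sqrt\lambda\,YU^\top+ZU_\perp^\top .
$$

Here $U_\perp$ completes $U$ to an orthonormal basis, and $Z\in\mathbb R^{n\times(D-r)}$ is standard Gaussian. The matrix $Y$ is independent of $Z$ and has i.i.d. rows $\sqrt\gamma\,h^\mu\alpha+\mathcal N(0,I-\gamma\alpha\alpha^\top)$. The law of large numbers gives $Y^\top Y/n\to I$.

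Put $\theta=\lambda\sqrt{n/D}$, so that $q=(1-\theta^{-2})_+$. All our claims can be checked along subsequences. We therefore assume that the scalar parameters converge in $[0,\infty]$, and use the same letters for their limits. Lemmas 5–7 assume that the limit $\theta$ is positive, which forces $\gamma\to0$.

Fix the signs of the $\hat u_i$ by a rule that depends only on $X^\top X$. For $i\le n$, let

$$
t_i=\frac{\mu_i-D}{\sqrt{nD}},\qquad m_i=\frac{Y^\top X\hat u_i}{\sqrt{n\mu_i}}=\sqrt{\frac{\mu_i}{n\lambda}}\;U^\top\hat u_i . \tag{A.3}
$$

The matrix $A=Y^\top\hat Y/n=(m_1,\dots,m_r)$ has a polar decomposition $A=(AA^\top)^{1/2}R$, with $R$ orthogonal. The target of the ICA step is $a_*=R^\top\alpha$.

**Lemma 5 (Reduced inputs)** *The following hold for any source.*

*(a) $AA^\top\to qI$ and $U^\top\hat U=\sqrt\varphi\,\big(\sqrt q\,R+o_P(1)\big)$.*

*(b) If $\theta<\infty$, then $\max_i|t_i|=O_P(1)$, and the empirical law of the $t_i$ tends to the semicircle law. Moreover, $\sum_{i>r}\|m_i\|^2\delta_{t_i}$ tends weakly to $r\,p_\theta(t)\,dt$, where*

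$$
p_\theta(t)=\frac{\sqrt{4-t^2}}{2\pi(1+\theta^2-\theta t)}\,1_{|t|<2}.
$$

*(c) Suppose $q>0$. Up to an event of vanishing probability, $(Y,\hat YR^\top)$ has the law of $(Y,\,YM_1+GM_2)$. Here $G\in\mathbb R^{n\times r}$ is standard Gaussian and independent of $Y$, and the random matrices $M_1,M_2$ tend to $\sqrt q\,I$ and $\sqrt{1-q}\,I$.*

**Proof** For (a) and (b) we use the resolvent method of [5]. The $t_i$ are the eigenvalues of $W+\theta YY^\top/n$, where $W=(ZZ^\top-DI)/\sqrt{nD}$. When $1\ll n\ll D$, the spectral law of $W$ tends to the semicircle law on $[-2,2]$ [3], and $\|W\|_{\rm op}\le2+o_P(1)$ [9]. If $\theta=\infty$, the Davis–Kahan theorem gives $AA^\top\to I$.

Let $\theta<\infty$, and let $z$ be non-real. The matrix $W$ is orthogonally invariant and independent of $Y$. Hence $F=n^{-1}Y^\top(z-W)^{-1}Y\to\mathfrak g(z)I$, where $\mathfrak g(z)=(z-\sqrt{z^2-4})/2$. By the Woodbury identity,

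$$
\sum_{i\le n}\frac{m_im_i^\top}{z-t_i}=(I-\theta F)^{-1}F\ \to\ \frac{\mathfrak g(z)}{1-\theta\mathfrak g(z)}\,I .
$$

Stieltjes inversion shows that $\sum_im_im_i^\top\delta_{t_i}$ tends weakly to $\big(p_\theta(t)\,dt+q\,\delta_{\theta+1/\theta}\big)I$.

Interlacing gives $t_{r+1}\le2+o_P(1)$ and $t_r\ge2-o_P(1)$. If $\theta>1$, the atom has rank $r$, so it comes from exactly the indices $i\le r$. If $\theta\le1$, these indices have vanishing mass, because the limit gives no mass to $[2,\infty)$. This proves (b) and $AA^\top\to qI$. For any $\theta$, Weyl's inequality gives $\mu_i=(n\lambda+D)(1+o_P(1))$ for $i\le r$. Together with (A.3), this completes (a).

For (c), let $\Pi$ project onto the top $r$ eigenvectors of $XX^\top=\lambda YY^\top+ZZ^\top$. With probability tending to one, $A$ is invertible and

$$
\tilde Y:=\hat YR^\top=\Pi Y\,(Y^\top\Pi Y/n)^{-1/2}.
$$

Set $\tilde Y=0$ otherwise. Given $Y$, the law of $\tilde Y$ is invariant under the orthogonal maps of $\mathbb R^n$ that fix $Y$. Its component along the columns of $Y$ is $Y(Y^\top Y/n)^{-1}(AA^\top)^{1/2}$. By invariance, replacing the orthogonal component $\tilde Y_\perp$ by

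$$
G_\perp(G_\perp^\top G_\perp)^{-1/2}(\tilde Y_\perp^\top\tilde Y_\perp)^{1/2},\qquad G_\perp=G-Y(Y^\top Y)^{-1}Y^\top G,
$$

with a fresh Gaussian matrix $G$, leaves the joint law unchanged. The claim follows from $Y^\top G/n\to0$, $G_\perp^\top G_\perp/n\to I$ and $\tilde Y_\perp^\top\tilde Y_\perp/n\to(1-q)I$. ■

For any unit vector $w$, writing $m=U^\top w/\sqrt\varphi$, the definitions give

$$
\mathsf S_1(w)=\varphi\,(\alpha\cdot m)^2,\qquad \mathsf S_2(w)=\frac{(\alpha\cdot m)^2}{\theta^{-2}+\gamma+(1-\gamma)\|m\|^2}. \tag{A.4}
$$

Suppose $q>0$. Then $\theta^{-2}+q=1$. Also $\varphi q=\varphi+o(1)$, since $\varphi\to0$ unless $\theta=\infty$. By Lemma 5(a), the output of the pipeline satisfies

$$
\mathsf S_1(\hat U\hat a)=\varphi\,(a_*\cdot\hat a)^2+o_P(1),\qquad\mathsf S_2(\hat U\hat a)=q\,(a_*\cdot\hat a)^2+o_P(1). \tag{A.5}
$$

### A.5. The discarded components do not help to locate the subspace

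Let $\mathbb P$ be the law of $(X,U,\alpha)$ when $U$ and $\alpha$ are independent and uniform. Let $\mathbb P_0$ be the same law with a Gaussian source. Their likelihood ratio is $L=\prod_\mu\ell_\gamma(\alpha\cdot y^\mu)$. By convexity of relative entropy,

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le n\,\mathbb E_h\,\mathrm{KL}\big(\mathcal N(\sqrt\gamma h,1-\gamma)\,\|\,\mathcal N(0,1)\big)=-\frac n2\log(1-\gamma)=o(n). \tag{A.6}
$$

Given $X$, the law of $U$ is invariant under rotations of $\ker X$. So every estimator $w_0\in\ker X$ of norm at most 1 satisfies

$$
\mathbb E\|U^\top w_0\|^2\le r/(D-n). \tag{A.7}
$$

**Lemma 6 (Discarded components)** *Let $0<\theta<\infty$, and let the source be arbitrary, possibly Gaussian. Let $w$ be an estimator of norm at most 1 that is orthogonal to $\hat u_1,\dots,\hat u_r$. Then $U^\top w/\sqrt\varphi\to0$ under $\mathbb P$.*

**Proof** Here $\varphi\sim n\lambda/D$, and $\mu_i=D(1+o_P(1))$ uniformly in $i\le n$. So $U^\top\hat u_i/\sqrt\varphi=(1+o_P(1))\,m_i$ uniformly. The component of $w$ in $\ker X$ is negligible by (A.7), because $D\varphi\to\infty$.

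Fix $\varepsilon\in(0,1)$, and choose a compact interval $J\subset(-2,2)$ with $r\int_{J^c}p_\theta<\varepsilon^2$. By Lemma 5(b) and Cauchy–Schwarz, the components of $w$ with $t_i\notin J$ contribute at most $\varepsilon$ to $\|U^\top w\|/\sqrt\varphi$, with probability tending to one.

Cut $J$ into intervals $B$ of equal length $\eta$. Let $\Pi_B$ project onto the span of $\{\hat u_i:r<i\le n,\ t_i\in B\}$. By Lemma 5(b), there are constants $c_0,C_0>0$, independent of $\eta$, such that with probability tending to one every $B$ satisfies

$$
\operatorname{rank}\Pi_B\ge c_0\eta n,\qquad\|\Pi_BU\|_F^2\le C_0\eta\varphi. \tag{A.8}
$$

Let $E_B$ be the event that (A.8) holds for $B$ and

$$
\|U^\top\Pi_Bw\|>\varepsilon\,\|\Pi_BU\|_F\,\|\Pi_Bw\|.
$$

We first bound its probability for Gaussian data. Under $\mathbb P_0$, given $X$ and $w$, the frame $U$ has density proportional to $\exp\big(\frac{1-\gamma}2\|XU\|_F^2\big)$ with respect to Haar measure. Let $O$ be Haar orthogonal on the range of $\Pi_B$ and the identity on its complement. Replacing $U$ by $OU$ preserves both Haar measure and (A.8). Under (A.8), it changes the log-density by at most

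$$
\eta\sqrt{nD}\,\|\Pi_BU\|_F^2\le C_0\theta\eta^2n .
$$

For fixed $U$, the event $OU\in E_B$ requires the uniformly oriented vector $O^\top\Pi_Bw$ to have absolute cosine above $\varepsilon$ with some column of $\Pi_BU$. By the spherical cap bound, this has probability at most $2re^{-c_0\eta n\varepsilon^2/2}$. Averaging over $O$ gives

$$
\mathbb P_0(E_B)\le2r\exp\big(C_0\theta\eta^2n-c_0\varepsilon^2\eta n/2\big).
$$

Fix $\eta$ so small that this decays exponentially in $n$. The entropy inequality and (A.6) transfer the bound to the actual source:

$$
\mathbb P(E_B)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E_B))}\to0 .
$$

There are finitely many intervals. So, with probability tending to one, Cauchy–Schwarz gives

$$
\sum_B\|U^\top\Pi_Bw\|\le\varepsilon\Big(\sum_B\|\Pi_BU\|_F^2\Big)^{1/2}\le\varepsilon\sqrt{2r\varphi}.
$$

As $\varepsilon$ was arbitrary, the lemma follows. ■

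### A.6. The exact minimax values

In this subsection, $k\ge3$ is an integer, $(\mathrm M_k)$ holds and $\kappa\ne0$. Put $\Lambda=\kappa^2n\gamma^k/k!$. The non-Gaussian signal can be as small as the $n^{-1/2}$ error of empirical whitening, so we first check that the two do not interfere.

**Lemma 7 (Order-$k$ statistics)**

*(a) Let $S\in\mathbb R^{n\times l}$, with $l$ fixed, have a law invariant under left multiplication by orthogonal matrices. Suppose that $S^\top S/n$ tends to a deterministic matrix $\Gamma$ and has diagonal entries $1+O_P(n^{-1/2})$. Then the values of $T$ on the columns of $S$ converge jointly in law to a centred Gaussian vector with covariances $(\Gamma_{ii'})^k$.*

*(b) Fix $\alpha$ and suppose $q>0$. If $\Lambda<\infty$, then $T(\hat YR^\top)\Rightarrow\sqrt{q^k\Lambda}\,\alpha^{\otimes k}+N$. If $\Lambda=\infty$, then $T(\hat YR^\top)/\sqrt{q^k\Lambda}\to\alpha^{\otimes k}$.*

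**Proof** Let $\zeta$ be either a standard Gaussian matrix with a fixed number of columns, or the matrix $(Y,G)$ of Lemma 5(c). In the second case, the generating function gives

$$
\mathbb E\,\mathbf H_i(\zeta^\mu)=\gamma^{i/2}\,\mathbb EH_i(h)\,(\alpha,0)^{\otimes i}.
$$

In both cases, therefore, $n^{-1}\sum_\mu\mathbf H_i(\zeta^\mu)=O_P(n^{-1/2})$ for $1\le i<k$.

Let $b$ be any random vector with $\|\zeta b\|^2/n=1+O_P(n^{-1/2})$. The case $i=2$ shows that $\|b\|^2-1=O_P(n^{-1/2})$. The generating function also gives

$$
H_k(b\cdot\zeta^\mu)=\sum_{0\le i\le k/2}\frac{k!\,(\|b\|^2-1)^i}{2^i\,i!\,(k-2i)!}\,\big\langle\mathbf H_{k-2i}(\zeta^\mu),b^{\otimes(k-2i)}\big\rangle .
$$

Each term with $i\ge1$ has empirical mean $O_P(1/n)$, because either $k-2i\ge1$ or $i\ge2$. Hence

$$
T(\zeta b)=\langle T(\zeta),b^{\otimes k}\rangle+o_P(1). \tag{A.9}
$$

For (a), $S$ has the law of $\zeta M$, where $\zeta$ is an independent Gaussian matrix and $M=(\zeta^\top\zeta)^{-1/2}(S^\top S)^{1/2}\to\Gamma^{1/2}$. Apply (A.9) to the columns of $M$, and the central limit theorem to $T(\zeta)$.

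For (b), since $\gamma\to0$, a row of $\zeta=(Y,G)$ can be coupled to converge in $L^{2k}$ to a standard Gaussian vector. So $T(\zeta)-\sqrt\Lambda\,(\alpha,0)^{\otimes k}$ has the same limit in law as $T$ of a Gaussian matrix. For a unit vector $a$, apply (A.9) with

$$
b=(M_1a,M_2a)\to(\sqrt q\,a,\sqrt{1-q}\,a).
$$

This is allowed because $\|\hat YR^\top a\|^2=n$. Finitely many vectors $a$ determine a symmetric tensor, so (b) follows. ■

**Theorem 8 (Exact minimax values)** *Fix integers $r\ge2$ and $k\ge3$, and a source satisfying $(\mathrm M_k)$ with $\kappa=\mathbb EH_k(h)\ne0$. Let all strengths equal $\lambda-1$, where $\lambda\ge1$ depends arbitrarily on $D$. If $n\to\infty$ and $n/D\to0$, then*

$$
V_1=\varphi\,\Psi(s)+o(1),\qquad V_2=q\,\Psi(s)+o(1),\qquad s=\frac{\kappa^2\,n\,q^k}{k!\,\lambda^k},
$$

*with $\varphi,q,\Psi$ as in (3) and (4). Along any sequence on which $s$ converges in $[0,\infty]$, a single estimator $\hat U\hat a$, with $\hat a$ computed from $T(\hat Y)$, attains both values. If $k=4$ and $s\to\infty$, one update (2) from a uniform start gives such an $\hat a$.*

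**Proof** Note that $s=q^k\Lambda$. If $\theta=0$, both values vanish by (A.2), as do $\varphi$ and $q$. We therefore assume $\theta>0$.

**Attaining the values.** If $q=0$, then $\varphi\to0$ too, and there is nothing to attain. Suppose $q>0$ and take any sequence of parameters $(U,\alpha)$. By changing the basis of the span of $U$, we may assume that $\alpha$ is fixed. By (A.5), it suffices to find $\hat a$ with $\mathbb E(\alpha\cdot R\hat a)^2\to\Psi(s)$.

If $s=0$, choose $\hat a$ uniformly at random.

If $s=\infty$, Lemma 7(b) gives $T(\hat Y)/\sqrt s=a_*^{\otimes k}+o_P(1)$. Any maximiser of $|\langle T(\hat Y),a^{\otimes k}\rangle|$ on the sphere is then $\pm a_*+o_P(1)$. For $k=4$, the identity $\hat Y^\top\hat Y=nI$ makes the update (2) proportional to the contraction of $T(\hat Y)$ with $a_0^{\otimes3}$, and hence to $(a_*\cdot a_0)^3a_*+o_P(1)$. The law of $a_*\cdot a_0$ is fixed and has no atom at 0, so $a_1=\pm a_*+o_P(1)$.

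If $0<s<\infty$, let $\hat a$ be a leading eigenvector of $\mathcal M(T(\hat Y))$, where

$$
\mathcal M(T)=\int aa^\top e^{\sqrt s\langle T,a^{\otimes k}\rangle}\,da .
$$

This is the Bayes rule of the limit problem, and $R\hat a$ is a leading eigenvector of $\mathcal M(T(\hat YR^\top))$. The claim follows from Lemma 7(b) and the continuous mapping theorem, provided that $\mathcal M(T)$ has simple spectrum for almost every $T$.

The discriminant of $\mathcal M(T)$ is real analytic in $T$, so one example with simple spectrum suffices. Take $\langle T,a^{\otimes k}\rangle=a_1^{k-2}\sum_i\tau_ia_i^2$ with $\tau_1>\dots>\tau_r>0$, where subscripts now denote coordinates. After symmetrising under $a\mapsto-a$, the weight in the integral is a strictly increasing function of $|a_1|^{k-2}\sum_i\tau_ia_i^2$. Thus $\mathcal M(T)$ is diagonal, and exchanging two coordinates in the integral shows that its diagonal is strictly decreasing.

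**Reducing any estimator to a guess in $\mathbb R^r$.** We bound each minimax value by the average score under $\mathbb P$. Let $w$ be a unit estimator.

Suppose first that $\theta<\infty$. Then $V_1\to0$ by (A.2), and $\varphi\to0$. Lemmas 5(a) and 6 give

$$
U^\top w/\sqrt\varphi=\sqrt q\,R\,\hat U^\top w+o_P(1).
$$

Let $\hat a$ be the direction of $\hat U^\top w$, chosen arbitrarily if this vector vanishes. Since $\|\hat U^\top w\|\le1$, equation (A.4) gives

$$
\mathsf S_2(w)\le q\,(a_*\cdot\hat a)^2+o_P(1).
$$

Suppose next that $\theta=\infty$, so that $q=1$. Let $\hat a$ now be the direction of $U^\top w$, and redefine $a_*=\alpha$. Uniformly in $b\ne0$,

$$
\frac{\|U^\top X^\top b\|^2}{\|X^\top b\|^2}=\frac{\lambda\|Y^\top b\|^2}{\lambda\|Y^\top b\|^2+\|Z^\top b\|^2}\le\varphi+o_P(1).
$$

Together with (A.7), this gives $\|U^\top w\|^2\le\varphi+o_P(1)$. Hence $\mathsf S_1(w)\le\varphi\,(a_*\cdot\hat a)^2+o_P(1)$. Also $w^\top\Sigma w\ge\lambda\|U^\top w\|^2$, so $\mathsf S_2(w)\le(a_*\cdot\hat a)^2$.

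In both cases, it remains to show that, when $q>0$,

$$
\limsup\,\mathbb E(a_*\cdot\hat a)^2\le\Psi(q^k\Lambda). \tag{A.10}
$$

This is trivial if $\Lambda=\infty$, so assume $\Lambda<\infty$.

**Expanding the likelihood.** We use Le Cam's expansion [17, Lemma 3.10.11]. It states that if densities $\ell_n$ relative to a law $Q$ satisfy $\sqrt n(\sqrt{\ell_n}-1)\to\psi/2$ in $L^2(Q)$, then i.i.d. samples $\xi^\mu\sim Q$ satisfy

$$
\sum_\mu\log\ell_n(\xi^\mu)=n^{-1/2}\sum_\mu\psi(\xi^\mu)-\tfrac12\|\psi\|_2^2+o_P(1).
$$

By Lemma 3, under $\mathbb P_0$ we obtain

$$
\log L=\sqrt\Lambda\,T(Y\alpha)-\Lambda/2+o_P(1),\qquad T(Y\alpha)\Rightarrow g\sim\mathcal N(0,1).
$$

Let $f(t)=\min(K,e^{\sqrt\Lambda t-\Lambda/2})$, and put $\varepsilon_K=1-\mathbb Ef(g)$, which vanishes as $K\to\infty$. Since $\mathbb E_0L=1$, bounded convergence gives $\limsup\mathbb E_0|L-f(T(Y\alpha))|\le\varepsilon_K$. Therefore

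$$
\mathbb E(a_*\cdot\hat a)^2\le\mathbb E_0\big[f(T(Y\alpha))\,(a_*\cdot\hat a)^2\big]+\varepsilon_K+o(1). \tag{A.11}
$$

Under $\mathbb P_0$, the vector $\alpha$ is uniform and independent of $(X,U)$. The same is then true of $a_*$. Define

$$
\bar f(t)=\mathbb Ef\big(q^{k/2}t+\sqrt{1-q^k}\,g\big)\le e^{\sqrt s\,t-s/2}.
$$

**Averaging over the unknown subspace.** Let $\theta<\infty$. We claim that

$$
\mathbb E_0\big[f(T(Y\alpha))\mid X,a_*\big]-\bar f\big(T(\hat Ya_*)\big)\to0\quad\text{in }L^2(\mathbb P_0). \tag{A.12}
$$

We use two samples from the posterior, a standard device in Bayesian inference [13]. Under $\mathbb P_0$, draw a conditionally independent copy $U'$ of $U$ given $(X,a_*)$. Define $Y'=XU'/\sqrt\lambda$ and the corresponding rotation $R'$. Consider the three vectors

$$
\sigma=YRa_*=Y\alpha,\qquad\sigma'=Y'R'a_*,\qquad\hat\sigma=\hat Ya_* .
$$

Their joint law is invariant under orthogonal maps of $\mathbb R^n$. Indeed, given $U$, the rows of $X$ are i.i.d. centred Gaussian. The posterior of $U$ and the matrices $\hat U,R,R'$ depend on $X$ only through $X^\top X$.

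Each of $\sigma,\sigma'$ is standard Gaussian, and $\|\hat\sigma\|^2=n$. By Lemma 5(a), both $\hat Y^\top\sigma/n$ and $\hat Y^\top\sigma'/n$ equal $\sqrt q\,a_*+o_P(1)$. So $\sigma\cdot\hat\sigma/n$ and $\sigma'\cdot\hat\sigma/n$ tend to $\sqrt q$. If $\sigma'_\perp$ is the component of $\sigma'$ orthogonal to the columns of $\hat Y$, then

$$
\frac{\sigma\cdot\sigma'}n=q+o_P(1)+\frac{\alpha^\top U^\top X^\top\sigma'_\perp}{n\sqrt\lambda}.
$$

The vector $X^\top\sigma'_\perp$ is orthogonal to $\hat u_1,\dots,\hat u_r$ and has norm $O_P(\sqrt{nD})$. It is conditionally independent of $U$ given $X$, so its direction is an estimator. By Lemma 6, the last term is $o_P\big(\sqrt{\varphi D/(n\lambda)}\big)=o_P(1)$.

By Lemma 7(a), the triple $(T(\sigma),T(\sigma'),T(\hat\sigma))$ has a Gaussian limit with unit variances. The first two coordinates have covariance $q^k$, and each has covariance $q^{k/2}$ with the third. In the limit, they are thus conditionally independent given the third. The squared $L^2$ norm in (A.12) equals

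$$
\mathbb E_0\Big[\big(f(T(\sigma))-\bar f(T(\hat\sigma))\big)\big(f(T(\sigma'))-\bar f(T(\hat\sigma))\big)\Big].
$$

Since $f$ and $\bar f$ are bounded and continuous, this tends to 0, which proves (A.12).

**Conclusion.** For $\theta<\infty$, the guess $\hat a$ is an estimator. We may therefore insert (A.12) into (A.11) and integrate over $a_*$, which gives

$$
\mathbb E(a_*\cdot\hat a)^2\le\mathbb E_0\Big\|\int aa^\top\bar f\big(\langle T(\hat Y),a^{\otimes k}\rangle\big)\,da\Big\|_{\rm op}+\varepsilon_K+o(1).
$$

For $\theta=\infty$, we have $\bar f=f$, and $\alpha$ is independent of $(Y,\hat a)$ under $\mathbb P_0$. The same bound then follows directly from (A.11), with $Y$ in place of $\hat Y$.

Under $\mathbb P_0$, both $T(\hat Y)$ and $T(Y)$ converge in law to $N$, by Lemma 7(a). The functional above is bounded and continuous. By the bound on $\bar f$ and (4), the limit superior of the right-hand side is at most $\Psi(s)+\varepsilon_K$. Letting $K\to\infty$ proves (A.10). ■

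### A.7. Heavy-tailed sources

**Theorem 9 (Heavy tails)** *Let $h$ be symmetric, with $\mathbb P(|h|>t)\asymp t^{-p}$ as $t\to\infty$ for some $2<p\le8$. Let $j\in\{1,2\}$.*

*(a) For all $\varepsilon,\delta>0$ there is $c>0$ such that, for any rank $2\le r\le D$ and any strengths, $V_j\ge\frac12+\varepsilon$ implies $n\ge cD^{p/(p+2j)-\delta}$.*

*(b) Fix $r\ge2$, and let all strengths equal $\lambda-1$ with $\lambda=D^{2/(p+2j)}$. Suppose that*

$$
D^{p/(p+2j)}(\log D)^{p/2}\ll n\ll D .
$$

*If $\hat a$ is the direction of the longest row of $\hat Y$, then $\mathsf S_j(\hat U\hat a)\to1$ in probability, uniformly in $(U,\alpha)$.*

**Proof** The source satisfies $(\mathrm M_k)$ for every $1\le k<p/2$, so (a) follows from Theorem 4.

For (b), we have $n\lambda^j\gg D$. Hence $q\to1$, and $\varphi\to1$ if $j=1$. As before, take any sequence of parameters and fix $\alpha$ by a change of basis. By Lemma 5(c), the rows of $\hat YR^\top$ can be represented as

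$$
\sqrt\gamma\,h^\mu M_1^\top\alpha+e^\mu,\qquad M_1\to I,\qquad\max_\mu\|e^\mu\|=O_P(\sqrt{\log n}).
$$

The tail assumption gives $n^{1/p}/\max_\mu|h^\mu|=O_P(1)$, and the assumption on $n$ gives $n^{2/p}\gg\lambda\log n$. Therefore $\sqrt\gamma\max_\mu|h^\mu|/\sqrt{\log n}\to\infty$ in probability.

The longest row thus has norm much larger than $\max_\mu\|e^\mu\|$, so its direction is $\pm\alpha+o_P(1)$. Equivalently, $\hat a=\pm a_*+o_P(1)$, and (A.5) completes the proof. ■
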